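# Convergence of perturbation theory for the 2-star model of a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diagrammatic perturbation series of the 2-star exponential random graph, expanded about a Bernoulli random graph with edge probability $p\le\frac12$. We find its radius of convergence in the limit of a large number $n$ of vertices, uniformly in $p$. For $p\le1/(1+e^2)$ the radius extends precisely to the phase transition of the model. For larger $p$ it is set by an explicit pair of complex branch points. We also analyze the series for the edge density along the symmetric line of the model. If $n\to\infty$ term by term, the series converges at every positive coupling, with an error of order $L^{-1/3}$ after $L$ terms at the critical point. If instead $L$ grows in proportion to $n^2$ and the coupling is above its critical value, the partial sums switch back and forth between the sparse and the dense phase.

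## I. Introduction

Exponential random graphs apply the methods of equilibrium statistical mechanics to networks. Few of them can be solved exactly once the edges interact, and the most widely applicable approximation is perturbation theory. One expands the free energy about a graph with independent edges and sums connected diagrams.

Park and Newman [1], following Burda *et al.* [2], developed this expansion and tried it on the 2-star model, for which they also had a saddle-point solution [3]. They compared the two through third order along the line on which the model is symmetric between edges and non-edges. The agreement was poor near the critical point, and beyond that point the series found only the sparser of the two coexisting phases. They expected higher orders to improve the critical region. This leaves a basic question: does the series converge, and if so, to what?

The model is now well understood at real coupling. Its free energy and phase diagram were established by Chatterjee and Diaconis [4] and Radin and Yin [5], and its fluctuations by Mukherjee and Xu [6]. Convergence, however, is decided by the zeros of the partition function at *complex* coupling $J$, about which much less is known. The Lee–Yang theorem [7] requires $J$ to be real. Yin's cluster expansion [8] and the cumulant bounds of Féray, Méliot and Nikeghbali [9] give convergence only for $|J|$ far below the critical value $J=1$. A theorem of Barvinok and Barvinok [10] excludes zeros from the thin regions $|\mathrm{Re}\,J|\le1-\delta$, $|\mathrm{Im}\,J|\le\delta^2/10$, for $0<\delta<1$. There are sharper results for the Curie–Weiss model, in zero field [11] or at real coupling [12], and for powers of polynomials under the heat flow [13]. Those problems reduce to a single integral, whereas ours has $n$ integration variables.

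In this paper we do two things. First, we determine the asymptotic radius of convergence for every expansion point $p\le\frac12$. Second, we describe the partial sums on the symmetric line. Higher orders do improve the critical point, although very slowly, and the series does contain the dense phase, which first appears at an order proportional to $n^2$.

Our starting point is the Hubbard–Stratonovich representation of [1, 3]. We control it with complex versions of an inequality of Kearns and Saul [14]. The condition $|J|K<1$ that results has the same form as one in Biane's work on free convolution [15]. Our treatment of cubic and quartic fluctuations is in the spirit of McKay and Wormald [16], and the division of the partition function into two phases is familiar from Borgs and Kotecký [17].

## II. The perturbation series

Consider simple graphs on $n$ vertices and put $N=\binom n2$. The Hamiltonian is $H=\theta m-\alpha s$, where $m$ is the number of edges and $s$ is the number of pairs of edges sharing a vertex. We write
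$$b=\tfrac12\theta,\qquad p=\frac1{e^{2b}+1},\qquad J=\tfrac12(n-1)\alpha,$$
and assume throughout that $b\ge0$, that is, $p\le\frac12$. The perturbation series is
$$\Phi_n(J)=\frac1N\ln\langle e^{\alpha s}\rangle_0=\frac1N\sum_{l\ge1}\frac{\alpha^l}{l!}f_l ,$$
where $f_l$ is the $l$th cumulant of $s$ in the Bernoulli random graph with edge probability $p$. Its radius of convergence in $J$, which we call $R_n(b)$, is the smallest modulus of a zero of $\langle e^{\alpha s}\rangle_0$. The series for the connectance $u_n(J)=\langle m\rangle/N$ converges in the same disk.

For $b\ge1$ define $R(b)=b$. For $0\le b<1$ define $R(b)$ by
$$2b=1+\tau\cot\tau-\ln\frac\tau{\sin\tau},\qquad R(b)=\frac14\Bigl(\frac\tau{\sin\tau}+\frac{\sin\tau}\tau+2\cos\tau\Bigr).\tag{1}$$
The first expression decreases from $2$ to $-\infty$ on $0<\tau<\pi$, so it determines $\tau$. The function $R$ is continuous.

**Theorem 1.** *As $n\to\infty$, $R_n(b)/R(b)\to1$ uniformly in $b\ge0$. For fixed $b\ge0$, the connectance converges, uniformly on compact subsets of $|J|<R(b)$, to the analytic solution of*
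$$u=\tfrac12\bigl[1+\tanh(2Ju-b)\bigr],\qquad u(0)=p.\tag{2}$$

For $b\ge1$ the point $J=b$ is the phase transition. For $b<1$ there is no transition at positive $J$, but the radius is still finite. For the ordinary high-temperature series, $p=\frac12$, it is $R(0)\approx0.486$.

Next fix $J_0>0$ and take $b=J_0(n-2)/(n-1)$. The point $J=J_0$ then lies on the symmetric line of [1], where the connectance is exactly $\frac12$. Let $u_{n,L}$ be the sum of the series for $u_n(J_0)$ through order $L$. Let $\mu$ be the largest root of $\mu=\tanh J_0\mu$, and put $u_\pm=\frac12(1\pm\mu)$. For $J_0>1$ these are the connectances of the two phases, and for $J_0\le1$ both equal $\frac12$.

**Theorem 2.**

*(a) For every $J_0>0$ the limit $u_{\infty,L}=\lim_{n\to\infty}u_{n,L}$ exists and tends to $u_-$ as $L\to\infty$. At $J_0=1$,*
$$\tfrac12-u_{\infty,L}\sim\frac{3^{1/3}}{2\,\Gamma(2/3)}\,L^{-1/3}.$$

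*(b) If $J_0\ne1$, then $u_{n,L}\to\frac12$ as $L\to\infty$ for every sufficiently large $n$.*

*(c) Let $J_0>1$, and let $n,L\to\infty$ with $L/(J_0\mu n^2)\to\ell\in[0,\infty)$, where $\ell$ is not a positive integer. Then $u_{n,L}\to u_-$ if $\lfloor\ell\rfloor$ is even, and $u_{n,L}\to u_+$ if $\lfloor\ell\rfloor$ is odd.*

In the proofs, $C$ and $\epsilon$ denote positive constants, independent of $n$, that may change from line to line.

## III. Saddle-point theory at complex coupling

### A. Two inequalities

Write $\eta=a+ic$ and
$$P(\eta)=|\cosh\eta|^2=\sinh^2a+\cos^2c,\qquad\tanh\eta=\frac{\sinh2a+i\sin2c}{2P(\eta)}.$$
Let $\rho_k=\eta-i\pi(k+\frac12)$ for $k\in\mathbb Z$. The partial fraction expansion $\tanh\eta=\sum_k\rho_k^{-1}$, summed symmetrically, gives $\mathrm{sech}^2\eta=-\sum_k\rho_k^{-2}$ and
$$K(\eta):=\sum_k|\rho_k|^{-2}=\frac{\mathrm{Re}\tanh\eta}{a}=\frac{\sinh2a}{2aP(\eta)}.\tag{3}$$
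At $a=0$ this equals $1/P(\eta)$. For $\cosh\eta\neq0$, the product formula for $\cosh$ gives
$$G_\eta(\xi):=e^{-\xi\tanh\eta}\,\frac{\cosh(\eta+\xi)}{\cosh\eta}=\prod_k\Bigl(1+\frac\xi{\rho_k}\Bigr)e^{-\xi/\rho_k}.\tag{4}$$
Since $\ln|1+z|\le\mathrm{Re}\,z+\frac12|z|^2$, we obtain
$$\ln|G_\eta(\xi)|\le\tfrac12K(\eta)|\xi|^2\qquad\text{for all }\xi\in\mathbb C.\tag{5}$$
For real arguments this is the Kearns–Saul inequality.

We will also need a one-sided improvement:
$$\ln|G_\eta(\xi)|\le\frac{|\xi|^2}{2P(\eta)}\qquad\text{if }\mathrm{Re}\,\eta\ge0\text{ and }\mathrm{Re}\,\xi\ge0.\tag{6}$$
We first check three special cases.

1. If $a=0$, then (6) is (5).
2. If $\xi=it$ with $t$ real, it follows from $\ln z\le z-1$ and $\cos^2(c+t)\le\cos^2c-t\sin2c+t^2$.
3. If $a>0$ and $\cos c=0$, then $\tanh\eta=1+2q$ with $q>0$, and $G_\eta(\xi)=e^{-2q\xi}[1+q(1-e^{-2\xi})]$. Hence
$$\ln|G_\eta(\xi)|\le q\,|1-e^{-2\xi}-2\xi|+\tfrac12q^2|1-e^{-2\xi}|^2\le2q(1+q)|\xi|^2=\frac{|\xi|^2}{2P(\eta)}.$$

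For the general case fix $\zeta=\eta+\xi$ with $\mathrm{Re}\,\zeta>0$. We must show that
$$W(\eta)=\ln P(\eta)+2\,\mathrm{Re}[(\zeta-\eta)\tanh\eta]+\frac{|\zeta-\eta|^2}{P(\eta)}$$
is at least $\ln P(\zeta)$ on the strip $0\le a\le\mathrm{Re}\,\zeta$. This function tends to $+\infty$ at the zeros of $\cosh$ and as $|c|\to\infty$, so it has a minimum. With $z=(\zeta-\eta)/\cosh\eta$, its Wirtinger derivative is
$$\partial_\eta W=\frac{z-\bar z-|z|^2\sinh\eta}{\cosh\eta}.$$
At an interior minimum $z\ne0$, so $\sinh\eta$ is imaginary and $\cos c=0$. The minimum therefore falls under one of the three special cases, which proves (6).

### B. Integral representation

Let $S_{ij}=\pm1$ according as the edge $ij$ is present or absent, and let $d_i=\sum_{j\ne i}S_{ij}$. Expressing $m$ and $s$ in these variables, we find that the partition function is $\exp[NJ\frac{n-3}{2(n-1)}-Nb]$ times
$$\Xi_n(J,h)=\sum_S\exp\Bigl(\frac J{4(n-1)}\sum_id_i^2+h\sum_{i<j}S_{ij}\Bigr),\qquad h=\frac{n-2}{n-1}J-b.\tag{7}$$
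Note that $\Xi_n$ is even in $h$. In this section $J=re^{i\varphi}$ and $h$ are independent complex parameters.

We linearize the squares with independent centered Gaussian variables $\tilde y_i$ of variance $1/[2(n-1)]$. Let $\bar y$ be their mean, and put $y_i=\tilde y_i-\bar y$ and $t_{ij}=y_i+y_j$. The uniform mode $x=2\bar y$ has variance $1/N$ and is independent of $y$. Summing over $S$ gives
$$\Xi_n=2^N\sqrt{\frac N{2\pi}}\int_{-\infty}^\infty e^{-Nx^2/2}\;\mathbb E\prod_{i<j}\cosh\bigl(h+\sqrt J(x+t_{ij})\bigr)\,dx.\tag{8}$$
The vector $y$ has density proportional to $e^{-(n-1)|y|^2}$ on the hyperplane $\sum y_i=0$. Also $\sum t_{ij}=0$ and $\sum t_{ij}^2=(n-2)|y|^2$, so that
$$\mathbb E\,e^{\kappa\sum t_{ij}^2}\le(1-\kappa)^{-n/2}\qquad(0\le\kappa<1).\tag{9}$$

The product in (8) is a finite sum of exponentials of linear forms. We may therefore shift contours freely and rotate them by angles less than $\pi/4$. Suppose that $\eta$ solves the saddle-point equation
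$$\eta=h+J\tanh\eta,\tag{10}$$
and put $\lambda(\eta)=J\,\mathrm{sech}^2\eta$. Shifting $x$ by $\sqrt J\tanh\eta$, we get
$$\Xi_n=e^{N\Psi}\sqrt{\frac N{2\pi}}\int I_n(x)\,dx,\qquad\Psi=\ln(2\cosh\eta)-\tfrac12J\tanh^2\eta,\tag{11}$$
where
$$I_n(x)=e^{-Nx^2/2}\,\mathbb E\prod_{i<j}G_\eta\bigl(\sqrt J(x+t_{ij})\bigr)=e^{N[\mathcal H(\eta)-\mathcal H(\eta+\sqrt Jx)]}\,Y_n(\eta+\sqrt Jx),\tag{12}$$
$$\mathcal H(\zeta)=\frac{(\zeta-h)^2}{2J}-\ln\cosh\zeta,\qquad Y_n(\zeta)=\mathbb E\prod_{i<j}G_\zeta(\sqrt J\,t_{ij}).$$
(At $J=0$ we simply have $I_n=e^{-Nx^2/2}$.)

### C. Transverse fluctuations

We next show that, for $n$ above an absolute constant,
$$C^{-1}\le\bigl|(1-\tfrac12\lambda(\zeta))^{n/2}\,Y_n(\zeta)\bigr|\le C\qquad\text{whenever }|\lambda(\zeta)|\le1\text{ and }rK(\zeta)\le1.7.\tag{13}$$
It is enough to show that every sequence of admissible parameters has a subsequence on which such bounds hold.

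Put $\nu=(n-2)/[2(n-1)]$ and $q=(1-\nu\lambda)^{-1/2}$. Then $\frac23\le|q|^2\le2$ and $|\arg q^2|\le\pi/6$. Substituting $y\to qy$ and using $q^2=1+\nu\lambda q^2$, we obtain
$$Y_n=q^{n-1}\,\mathbb E\prod_{i<j}T(t_{ij}),\qquad T(t)=G_\zeta(\sqrt J\,qt)\,e^{-\lambda q^2t^2/2}.$$
The modulus of $q^{n-1}(1-\lambda/2)^{n/2}$ is bounded above and below, so only the expectation needs attention.

By (4), $\ln T$ is analytic and uniformly bounded on $|t|\le\frac12$, with $\ln T=c_3t^3+c_4t^4+O(t^5)$. By (5), for all real $t$ and large $n$,
$$\ln|T(t)|\le\frac{t^2}{2\nu}\bigl(1-\mathrm{Re}\,q^2+0.85|q|^2\bigr)\le0.99\,t^2.$$
Interpolating between $\ln|T|$ and $0.99t^2$ with a fixed smooth cutoff, we obtain a function $f$ such that $\ln|T|\le f\le0.99t^2$ and $f=\ln|T|$ near $0$. It satisfies $|f'(t)|\le C\min(|t|,t^2)$ and $|f''''|\le C$.

We claim that $\prod T(t_{ij})$ is uniformly integrable. For a sufficiently large constant $A$, the event $|y|^2>A$ contributes at most $200^{n/2}e^{-(n-1)A/200}\to0$ to $\mathbb E\prod|T|$. On the complementary event we use
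$$|f(t+t')-f(t)-f(t')-t'f'(t)-tf'(t')|\le Ct^2t'^2.$$
This holds because $f(0)=f'(0)=f''(0)=0$, so the expression vanishes to second order on both axes, while its derivative $\partial_t^2\partial_{t'}^2$ is $f''''(t+t')$. Summing over pairs and using $\sum y_i=0$, we get
$$\sum_{i<j}f(t_{ij})\le(n-1)\sum_if(y_i)-\sum_iy_if'(y_i)+C|y|^4\le(n-1)\sum_if(y_i)+C.$$

The event $|\bar y|\le1/n$ is independent of $y$ and has probability bounded below. On this event, replacing $y_i$ by $\tilde y_i$ changes the right side by at most $C(|y|^2+1)$. The $\tilde y_i$ are independent, so
$$\mathbb E\Bigl[\prod|T(t_{ij})|^{1.01};\ |y|^2\le A\Bigr]\le C\,(\mathbb E\,e^X)^n,\qquad X=1.01\,(n-1)f(\tilde y_1).$$
In terms of the standard normal variable $g=\sqrt{2(n-1)}\,\tilde y_1$ we have $X\le0.9999\,g^2/2$ and $|X|\le C|g|^3/\sqrt n$. Also $\mathbb EX=O(1/n)$, because the cubic term of $f$ has mean zero. The inequality $e^X\le1+X+\frac12X^2e^{\max(X,0)}$ then gives $\mathbb Ee^X\le1+C/n$, which proves the claim.

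Finally, $\sum t_{ij}^3=(n-4)\sum y_i^3$ converges in law to a centered normal variable of variance $\frac34$. In probability,
$$\sum t_{ij}^4=(n-8)\sum y_i^4+3|y|^4\to\tfrac32,\qquad\sum|t_{ij}|^5\to0.$$
Along a subsequence on which $c_3$ and $c_4$ converge, it follows that $\mathbb E\prod T\to\exp(\frac38c_3^2+\frac32c_4)\ne0$. This proves (13).

### D. The uniform mode

Call a solution $(J,h,\eta)$ of (10) *regular* if $|\lambda(\eta)|<1$, $rK(\eta)<\frac53$, and one of the following holds.

**(A)** $rK(\eta)<1$. This implies the other two requirements, since $|\lambda|\le rK$.

**(B)** $\mathrm{Re}\,J>0$, and there is a piecewise smooth contour in the $x$ plane from $-\infty$ to $\infty$, real near $x=0$ and horizontal outside a bounded set, on which
$$rK(\eta+\sqrt Jx)<2\qquad\text{and}\qquad\mathrm{Re}\,\mathcal H(\eta+\sqrt Jx)>\mathrm{Re}\,\mathcal H(\eta)\quad(x\ne0).$$

Since $\lambda\ne1$, a regular root $\eta$ continues analytically to nearby $(J,h)$. We show that for large $n$, uniformly in a neighborhood of any regular solution,
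$$C^{-1}\le\bigl|e^{-N\Psi}(1-\tfrac12\lambda(\eta))^{n/2}\,\Xi_n\bigr|\le C.\tag{14}$$
The bound is also uniform over all solutions with $rK(\eta)\le1-\epsilon$, for each fixed $\epsilon>0$.

Consider first the part $-\delta\le x\le\delta$ of (11). Here we use only $|\lambda(\eta)|\le1-\epsilon$ and $rK(\eta)\le\frac53$. The latter gives $|\sqrt J/\rho_k|^2\le\frac53$ for every $k$. By the series for $K$ and $\mathrm{sech}^2$, there is then a $\delta>0$, depending only on $\epsilon$, such that (13) applies at $\zeta=\eta+\sqrt Jx$ for all complex $|x|\le2\delta$. Thus
$$Y_n(\eta+\sqrt Jx)=e^{nE(x)}Q_n(x),\qquad E(x)=-\tfrac12\ln\bigl(1-\tfrac12\lambda(\eta+\sqrt Jx)\bigr),$$
where $Q_n$ is analytic and bounded above and below in modulus. Cauchy's estimate gives $Q_n(x)/Q_n(0)=1+O(x)$ for $|x|\le\delta$.

By (4), the exponent in (12) is $N[-\frac12(1-\lambda)x^2+O(x^3)]$. Decrease $\delta$ if necessary and put $x=v/\sqrt N$. The ratio $I_n(x)/I_n(0)$ is then dominated by $Ce^{-\epsilon v^2+C|v|}$. Along any subsequence on which $\lambda$ and $E'(0)$ converge, its integral over $v$ tends to
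$$\int_{-\infty}^\infty\exp\bigl[-\tfrac12(1-\lambda)v^2+\sqrt2E'(0)v\bigr]dv\ne0.$$
This part of the integral therefore has the size stated in (14).

The rest is negligible provided that
$$|I_n(x)|\le C^ne^{-\epsilon N|x|^2}\tag{15}$$
on the remainder of the contour. In case (A) we use the real axis, and (15) follows from (5), (9) and the first form of (12).

In case (B) we use the given contour. At its ends $K\to0$ and $\mathrm{Re}\,\mathcal H$ grows quadratically. By compactness, outside $[-\delta,\delta]$ we have $rK\le2-\epsilon$ and $\mathrm{Re}[\mathcal H(\eta+\sqrt Jx)-\mathcal H(\eta)]\ge\epsilon|x|^2$, and these bounds persist for nearby parameters. Then (15) follows from (5), (9) and the second form of (12). This proves (14).

## IV. Mean-field theory at complex coupling

We now put $h=J-b$, the limiting value in (7). Our goal is to show that the solution of (10) starting at $\eta(0)=-b$ is regular throughout $|J|<R(b)$. Note that $u=\frac12(1+\tanh\eta)=(\eta+b)/2J$ solves (2).

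### A. The perturbative solution

With $w=e^{2\eta}$, equation (10) gives
$$J=\mathcal J(\eta):=\tfrac12(\eta+b)(1+w^{-1}),\qquad\lambda=\frac{2(\eta+b)}{1+w}.$$
The critical points of $\mathcal J$ are the solutions of $2(\eta+b)=1+w$, and at these points $\mathcal J=\cosh^2\eta$. Taking real and imaginary parts, we find those in the strip $|c|\le\pi/2$.

For $b<1$ there are exactly two, with $w=(\tau/\sin\tau)e^{\pm i\tau}$ and $\tau$ as in (1). Their critical values have modulus $R(b)$. We set $R_*(b)=R(b)$ in this case.

For $b\ge1$ the critical points are real. Let $\eta_s\le0$ be the smallest, and set $R_*(b)=\cosh^2\eta_s$.

We record two facts. First, $R$ is strictly increasing on $[0,1]$, so that $R(b)<1$ for $b<1$. Indeed, along the nonreal critical points $d\ln\cosh^2\eta/db=2/(1+w)$, and $1+\mathrm{Re}\,w=2b+\ln|w|>0$. Second,
$$R_*(b)>b\qquad(b\ne1).\tag{16}$$
For $b>1$ this is because $4(R_*-b)=w^{-1}-w+2\ln w$ with $0<w<1$. For $b<1$ we have $|w|>1$ and
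$$4(R_*-b)=|w|+|w|^{-1}-2+2\bigl[\ln|w|-(|w|-1)\cos\tau\bigr],$$
where the bracket is nonnegative because $\cos\tau\le1/|w|$.

*The function $\eta(J)$ has radius of convergence $R_*(b)$. Inside this disk $|c|<\pi/2$, $|\lambda|<1$, and $c$ has the sign of $\mathrm{Im}\,J$.*

To see this, take the largest disk $|J|<r_1$ on which $\eta$ is analytic with $|c|<\pi/2$ and $|\lambda|<1$. It is finite by Liouville's theorem. In it, $\eta$ is real exactly when $J$ is, and $\eta'(0)>0$, which gives the statement about signs. Since $|\mathcal J|\to\infty$ at both ends of the strip, $\eta$ is bounded. Its cluster set at a boundary point is connected and lies in a discrete fiber of $\mathcal J$, so $\eta$ has a limit there. It continues analytically across that point if and only if the limit is not a critical point.

Suppose that no limit is critical. Then at some boundary point either $|c|=\pi/2$ or $|\lambda|=1$. We exclude these in turn.

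If $c=\pi/2$, then $\mathrm{Im}\,J=\frac\pi4(1-e^{-2a})\ge0$ and $J\ne0$, so $a>0$. But $|\mathcal J(a+i\pi/2)|$ is strictly increasing for $a>0$. Points slightly to the left on this line would thus be values of $\eta$ inside the disk, which is impossible. The case $c=-\pi/2$ is symmetric.

If $|\lambda|=1$, we use Jack's lemma [18]: when a nonconstant analytic function $\lambda$ with $\lambda(0)=0$ attains its maximum modulus over a closed disk about $0$ at $J$, the number $k=J\lambda'(J)/\lambda(J)$ is real and at least $1$. In our case $k=(1-\lambda w)/(1-\lambda)$, whence
$$w=k-(k-1)\bar\lambda,\qquad2(\eta+b)=(k+1)\lambda-(k-1).$$
Since $\mathrm{Re}\,w\ge1$, we get
$$(k+1)|\mathrm{Im}\,\lambda|=2|c|=|\arg w|\le|\mathrm{Im}\,w|=(k-1)|\mathrm{Im}\,\lambda|.$$
Thus $\lambda$ is real. The value $\lambda=1$ would be a critical point, so $\lambda=-1$. Then $\eta=-b-k<0$, contradicting $w\ge1$.

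Some limit is therefore critical. For $b<1$ this gives $r_1=R_*$. For $b\ge1$ the critical values are positive, and along the positive axis $\eta$ increases from $-b$ and cannot pass $\eta_s$. So again $r_1=R_*$.

### B. Straight contours

By conjugation we may assume $0\le\varphi\le\pi$, so that $0\le c<\pi/2$. Let $\psi=\arg(1+\tanh\eta)\in[0,\pi)$. Since $\eta+b=J(1+\tanh\eta)$ has nonnegative imaginary part, $\varphi+\psi\le\pi$. Therefore $\cos(\varphi+\psi)\le\cos\psi$, which says that
$$a+b\le r(1+\mathrm{Re}\tanh\eta)=r+arK(\eta).\tag{17}$$
The inequality is strict if $r>0$ and $\varphi>0$.

Suppose first that $b\ge1$, and consider the connected set where $|J|\le b$, $|J|<R_*$ and $J\ne b$. There (17) gives $a(rK-1)>0$. Hence $a$ never vanishes and keeps the sign it has at $J=0$, which is negative. So $rK<1$. *Thus for $b\ge1$, condition (A) holds throughout $|J|<b$. For $b>1$ it also holds on $|J|=b$, except at $J=b$.*

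*For $b<1$ and $r<R(b)$, condition (A) holds whenever $a\le0$.* Suppose instead that $a\le0$ and $rK\ge1$, and write $r(1+\tanh\eta)=U+iV$. Then $a+b\le U\le a+r$ by (17), and $V=|\lambda|\sin c\cos c$. Since $U^2+V^2=(a+b)^2+c^2$,
$$c^2-\sin^2c\cos^2c\le c^2-V^2=(U-a-b)(U+a+b)\le r^2-b^2.$$
The left side increases with $c$. Also $1\le rK(\eta)\le rK(ic)=r/\cos^2c$, so $c\ge c_r:=\arccos\sqrt r$. Substituting $c_r$ for $c$ on the left gives $b^2+c_r^2\le\cos^2c_r$.

It follows that the root $c_0\in(0,\pi/2)$ of $b^2+c_0^2=\cos^2c_0$ satisfies $\cos^2c_0\le r$. Consider the path from $-b$ to $0$ and then to $ic_0$. Along it $|\mathcal J|$ increases to $\cos^2c_0$. On the first segment this is because there are no real critical points. On the second it follows by differentiating $|\mathcal J(it)|^2=(b^2+t^2)\cos^2t$ and using $b^2+t^2\le\cos^2t$. Since $\cos^2c_0<R(b)$, analytic continuation gives $\eta(\mathcal J(\zeta))=\zeta$ along the path. But $|\lambda|=1$ at its end, contrary to Sec. IV A.

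### C. Bent contours

There remains the case $b<1$, $r<R(b)<1$ and $a>0$. This includes the neighborhood of the branch point, where (A) fails. Now $\varphi+\psi=\arg(\eta+b)<\pi/2$. If $\varphi=0$ then $\eta$ is real and $K\le1$, so (A) holds. We therefore assume $0<\varphi<\pi/2$ and verify (B).

**Location of the saddle point.** For $\mathrm{Im}\,J>0$, let $\eta_f=a_f+ic_f$ be the unique solution of $\cosh^2\eta_f=J$ with $a_f>0$ and $0<c_f<\pi/2$. We claim that, throughout the open upper half of the disk $|J|<R(b)$,
$$a\ge0\quad\text{implies}\quad c<c_f.\tag{18}$$
The set of $J$ where (18) fails is relatively closed and omits all small $J$. On this set $a>a_f$, because $P(\eta)>r=P(\eta_f)$. If we exclude $c=c_f$, the set is also open, and hence empty.

Suppose then that $c=c_f$ and $a>a_f$. Put $\beta(\zeta)=J(1+\tanh\zeta)-\zeta$, so that $\beta(\eta)=b$ and $\beta'=\lambda-1$. On the horizontal segment from $\eta_f$ to $\eta$, the function $P$ increases. So does
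$$\arg\cosh\zeta=\arctan\bigl[\tanh(\mathrm{Re}\,\zeta)\tan(\mathrm{Im}\,\zeta)\bigr],\tag{19}$$
which starts at $\varphi/2$ and stays below $\pi/2$. Hence $|\lambda|<1$ and $\mathrm{Im}\,\lambda<0$ on the open segment. Integrating, we find that $\beta_f=\beta(\eta_f)$ satisfies $\mathrm{Re}\,\beta_f>b$ and $\mathrm{Im}\,\beta_f>0$.

Now $\beta_f=\frac12(1+e^{2\eta_f})-\eta_f$ depends only on $J$, and $\partial\beta_f/\partial\varphi=\frac i2(1+e^{2\eta_f})$. As $\varphi$ decreases to $0$ at fixed $r$, the real part of $\beta_f$ therefore increases, while its imaginary part tends to $\frac12\sin2c_r-c_r<0$. At some intermediate angle $\beta_f$ is a real number $b'>b$. There $\eta_f$ is a nonreal critical point for the parameter $b'$, so $b'<1$ and $r=R(b')>R(b)$. This contradiction proves (18).

**The line through the saddle point.** From now on $J$ is fixed. We note that
$$P(\zeta)\ge r\quad\text{implies}\quad rK(\zeta)<\tfrac53.\tag{20}$$
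Indeed, by (3), $rK\le\sinh(1.8)/1.8<1.64$ if $|\mathrm{Re}\,\zeta|\le0.9$, and $K\le\coth(0.9)/0.9<1.56$ otherwise. In particular (20) applies at $\eta$.

Consider the line $\eta+\sqrt J\,\mathbb R$. Its slope is less than $1$, so $P$ is strictly convex along it. Since $\arg\eta\ge\arg(\eta+b)\ge\varphi$, the line crosses the imaginary axis at a point $ic'$ with $0<c'<c$. At that point $P$ is decreasing toward the right.

For the right half of our contour we take the right half of this line. On it, (6) gives $\mathrm{Re}[\mathcal H(\eta+\sqrt Jx)-\mathcal H(\eta)]\ge\frac12(1-|\lambda(\eta)|)x^2$. If $P\ge r$ all along it, (20) bounds $K$. Otherwise convexity gives $P(ic')>P(\eta)>r$. The distance from any zero of $\cosh$ to the line is $\cos(\varphi/2)$ times its distance to $ic'$. Hence on the line
$$K\le\frac{K(ic')}{\cos^2(\varphi/2)}<\frac2r,$$
as required.

**The left half of the contour.** If $P\ge r$ on the left half-line, we use it. Since $\mathcal H''=(1-\lambda)/J$, the function $\mathrm{Re}\,\mathcal H$ is convex there, strictly so near $\eta$, and (B) follows.

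Otherwise let $\eta_1$ be the first point to the left of $\eta$ at which $P=r$. There $P$ is strictly increasing toward the right, so $\eta_1$ lies to the right of $ic'$. By (18), it lies on the arc of the curve $P=r$ that joins $ic_r$ to $\eta_f$.

Along this arc both coordinates increase, and $\vartheta=\arg\cosh\zeta$ increases from $0$ to $\varphi/2$. The tangent makes an angle $\gamma=\frac\pi2-\arg\tanh\zeta$ with the real axis. This angle increases from $0$ to a value $\gamma_f<\pi/2$, because $\tanh^2\zeta=1-e^{-2i\vartheta}/r$ moves clockwise on a circle enclosing the origin. At $\eta_1$ we have $\gamma>\varphi/2$.

Our path runs straight from $\eta$ to $\eta_1$, follows the arc leftward until $\gamma=\varphi/2$, and then leaves along the tangent, in the direction $-\sqrt J$. By convexity $P\ge r$ on the whole path. So $|\lambda|\le1$ on it, and (20) applies.

Parametrize the path by arc length, with $\zeta'(t)=-e^{i\varphi/2+i\chi(t)}$. Then $\chi=0$ on the straight pieces, and $0\le\chi\le\gamma_f-\varphi/2$ on the arc. Since $\mathcal H'(\eta)=0$,
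$$\frac d{dt}\,\mathrm{Re}\,\mathcal H(\zeta(t))=\frac1r\int_0^t\mathrm{Re}\Bigl[\bigl(1-\lambda(\zeta(t'))\bigr)e^{i\chi(t')+i\chi(t)}\Bigr]dt'.\tag{21}$$
We show that the integrand is nonnegative for $t'$ on each of the three pieces, and positive on the first.

On the last piece both angles vanish, and $|\lambda|\le1$ suffices.

On the arc, $\lambda=e^{i\omega}$ with $\omega=\varphi-2\vartheta\in[0,\varphi]$. The integrand equals $2\sin(\omega/2)\sin(\omega/2+\chi(t')+\chi(t))$. The argument of the second sine lies in $[0,\pi]$, so this is nonnegative.

On the first piece $\mathrm{Re}(1-\lambda)>0$, and it suffices to show that
$$\arg(1-\lambda(\zeta))\le\arg\tanh\eta_f=\tfrac\pi2-\gamma_f.\tag{22}$$
This is clear if $\mathrm{Im}\,\lambda(\zeta)\ge0$. Otherwise $\arg\cosh\zeta>\varphi/2$. Since $0<\mathrm{Im}\,\zeta<c_f$, formula (19) provides a point $\zeta_1=a_1+ic_f$ with $a_f<a_1<\mathrm{Re}\,\zeta$ and $\arg\cosh\zeta_1=\arg\cosh\zeta$. We have $P(\zeta_1)<P(\zeta)$, so $\lambda(\zeta)$ lies on the segment from $0$ to $\lambda(\zeta_1)$. It is therefore enough to prove (22) at $\zeta_1$. There
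$$1-\lambda(\zeta_1)=(\tanh\zeta_1+\tanh\eta_f)\,\frac{\cosh\eta_f}{\cosh\zeta_1}\,\sinh(a_1-a_f).$$
The first factor has argument between $0$ and $\arg\tanh\eta_f$, the second has argument in $(-\pi/2,0)$, and the third is positive. This proves (22).

Thus (21) is positive for $t>0$, and (B) holds. *The solution $\eta(J)$ is regular throughout $|J|<R(b)$, for every $b\ge0$.*

## V. The radius of convergence

We can now prove Theorem 1. By (14), $N^{-1}\ln|\Xi_n|\to\mathrm{Re}\,\Psi$ uniformly near each regular solution, and so the derivatives converge as well. From (10) and (11), $\partial_h\Psi=\tanh\eta$ and $\partial_J\Psi=\frac12\tanh^2\eta$. Consequently, whenever $b_n\to b$,
$$u_n=\tfrac12+\frac{\partial_h\ln\Xi_n}{2N}\to u,\qquad\Phi_n'\to\tfrac12(1+\tanh\eta)^2=2u^2,\tag{23}$$
uniformly on compact subsets of $|J|<R(b)$.

It remains to show that $R_n(b_n)/R(b_n)\to1$ for every sequence $b_n\ge0$. By passing to subsequences we may assume that $b_n\to b\in[0,\infty]$.

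### A. Lower bound

If $b<\infty$, then Sec. IV, (14) and compactness show that each closed disk inside $|J|<R(b)$ is free of zeros for large $n$.

If $b=\infty$, let $|J|\le(1-\epsilon)b_n$. With the exact field of (7), equation (10) reads
$$\eta=-b_n-\frac J{n-1}+J(1+\tanh\eta).$$
On the closed unit disk about $-b_n-J/(n-1)$, the last term is $O(b_ne^{-b_n})$. By Rouché's theorem there is a solution in that disk. It has $a\sim-b_n$, so $rK\le r\coth|a|/|a|\le1-\epsilon/2$ for large $n$. The uniform version of (14) again shows that $\Xi_n\ne0$.

### B. Upper bound

Suppose that $R_n(b_n)\ge(1+\epsilon)R(b_n)$ along a subsequence. Since $0\le s\le N(n-2)$, we have $\mathrm{Re}\,\Phi_n\le2|J|$. Also $\Phi_n(0)=0$. If $b<\infty$, a further subsequence therefore converges to a function $\Phi$ analytic on $|J|<(1+\epsilon)R(b)$.

For $b\le1$, take a boundary point of $|J|<R(b)$ at which $\eta$ tends to a critical point. There $u$ has a finite nonzero limit. By (23), $u=\sqrt{\Phi'/2}$ continues analytically across this point, and so does $\eta=2Ju-b$. This contradicts Sec. IV A.

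For $1<b<\infty$, apply Jensen's inequality with a Bernoulli graph of edge probability $v$ as trial measure. For real $J$ it gives
$$\Phi(J)\ge2Jv^2-v\ln\frac vp-(1-v)\ln\frac{1-v}{1-p}.$$
Equality holds at $v=u(J)$ for $0\le J\le b$. Indeed $u(J)$ is a stationary point of the right side, so both sides have derivative $2u^2$, and both vanish at $J=0$. At $J=b$ the right side is symmetric under $v\to1-v$, so equality also holds at $v=1-u(b)$. Thus $\Phi$ has two supporting lines at $J=b$. Their slopes differ because $u(b)<\frac12$, which contradicts the differentiability of $\Phi$.

For $b=\infty$, apply the same compactness argument to $\Phi_n(b_nz)/b_n$ on $|z|<1+\epsilon$. For real $z<0$ the empty graph gives $-\ln2\le\Phi_n\le0$, so the analytic limit vanishes identically. For real $z>1$ the complete graph shows that the limit is at least $2z-2>0$. This contradiction completes the proof of Theorem 1.

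## VI. The symmetric line

We turn to Theorem 2. Here $b_n=J_0(n-2)/(n-1)$, so that $h=0$ at $J=J_0$.

### A. Large networks at fixed order

By (23), each Taylor coefficient of $u_n$ converges to the corresponding coefficient of $u$ with $b=J_0$. If $J_0\ne1$, then (16) shows that the series for $u$ converges at $J_0$. Its sum is $u_-$, because $\eta(J_0)$ is a real root of $\eta=J_0\tanh\eta$, and is negative when $J_0>1$.

For $J_0=1$ the only critical point in the strip is $\eta=0$, near which $\mathcal J=1+\frac13\eta^3+O(\eta^4)$. So $u$ continues across every point of the unit circle other than $J=1$. Near that point it is an analytic function of $(1-J)^{1/3}$, and
$$\frac{\frac12-u(J)}{1-J}\sim\tfrac12\,3^{1/3}(1-J)^{-2/3}.$$
The coefficient of $J^L$ on the left is $\frac12-u_{\infty,L}$.

We apply the transfer theorem of Flajolet and Odlyzko [19]. It states that if a function is analytic in $\{|z|<1+\epsilon,\ z\ne1,\ |\arg(z-1)|>\frac\pi2-\epsilon\}$ and is asymptotic there to $(1-z)^{-\kappa}$ as $z\to1$, with $\kappa>0$, then its $L$th coefficient is asymptotic to $L^{\kappa-1}/\Gamma(\kappa)$. This gives part (a).

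For $J_0<1$, part (b) follows from Theorem 1 and (16).

### B. Coexisting phases

Now let $J_0>1$. For $(J,h)$ near $(J_0,0)$, we may take the integral (8) over real values of $\zeta=h+\sqrt Jx$. Let $\Xi_n^-(J,h)$ be the contribution of $\zeta<0$. The expectation in (8) is even in $\zeta$, so
$$\Xi_n(J,h)=\Xi_n^-(J,h)+\Xi_n^-(J,-h).\tag{24}$$

We claim that $\Xi_n^-$ satisfies (14) near $(J_0,0)$, with $\eta$ the root of (10) near $-J_0\mu$. At $(J_0,0)$ this root has $rK=1$ and $0<\lambda<1$, so the local part of Sec. III D applies. We need only check (15). We take the contour along the real $x$ axis up to $x_1=\sqrt{J_0}\,\mu$, followed by a short segment to the endpoint $-\eta/\sqrt J$.

At $(J_0,0)$ the function $V(x)=\frac12x^2-\ln G_\eta(\sqrt{J_0}\,x)$ equals $\zeta^2/2J_0-\ln\cosh\zeta$ plus a constant, where $\zeta=\eta+\sqrt{J_0}\,x$. It is nonnegative, grows quadratically, and vanishes only at $0$ and $2x_1$. Hence
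$$V(x+t)+\tfrac14t^2\ge\epsilon(1+x^2+t^2)\qquad(x\le\tfrac32x_1,\ |x|\ge\delta,\ t\in\mathbb R).$$
Since $|\cosh\zeta|\le\cosh\mathrm{Re}\,\zeta$, a small change in the parameters and in $\mathrm{Im}\,x$ raises $\ln|G_\eta(\sqrt J(x+t))|$ by at most a small multiple of $1+|x|+|t|$. Summing over $t=t_{ij}$ in (12) gives
$$|I_n(x)|\le e^{-\epsilon N(1+|x|^2)}\,\mathbb E\,e^{\frac34\sum t_{ij}^2}.$$
By (9) this implies (15), and the claim follows.

Put $J=J_0e^z$, so that $h=b_n(e^z-1)$. Near $z=0$ define
$$e^{N\Delta_n(z)}=\frac{\Xi_n^-(J,-h)}{\Xi_n^-(J,h)},\qquad\Delta_n(0)=0.$$
The functions $\Delta_n$ are analytic and are real for real $z$. They converge uniformly to $\Psi(J,-h)-\Psi(J,h)=2\mu(J)h+O(h^3)$, with $h=J_0(e^z-1)$. Here $\mu(J)$ is the continuation of the root $\mu$, and $\mu'(J_0)>0$. Thus $\Delta_n=A_nz+D_nz^2+O(z^3)$ with real coefficients
$$A_n\to2J_0\mu>0,\qquad D_n\to J_0\mu+2J_0^2\mu'(J_0)>0.$$
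It follows that, for small $z$ with $\mathrm{Re}\,z\le0$,
$$\mathrm{Re}\,\Delta_n(z)\le-\epsilon\bigl[|\mathrm{Re}\,z|+(\mathrm{Im}\,z)^2\bigr].\tag{25}$$

By (24) and (25), $\Xi_n$ has no zeros near $J_0$ in the closed disk $|J|\le J_0$. By Sec. IV B the rest of that disk is regular. The closed disk is therefore free of zeros for large $n$, and the series converges at $J_0$ to the exact connectance $\frac12$. This completes part (b).

### C. Oscillation of the partial sums

For part (c) we have $L=O(N)$. Cauchy's formula gives
$$u_{n,L}=\frac1{2\pi}\int_{-\pi}^{\pi}u_n(J_0e^z)\,\frac{e^{-Lz}}{1-e^z}\,d\omega,\qquad z=-\frac1N+i\omega.\tag{26}$$
Fix a small $\delta>0$. For $|\omega|\le\delta$, differentiating (24) with respect to $h$ gives
$$u_n=v_n^-+(v_n^+-v_n^-)\sum_{k\ge1}(-1)^{k-1}e^{kN\Delta_n}.$$
Here $v_n^\mp(z)$ are the connectances computed from the first and second terms of (24) separately. They are analytic and uniformly bounded near $0$, and $v_n^\pm(0)\to u_\pm$.

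Subtract from $u_n$ the constant $v_n^-(0)$, whose contribution to (26) is exactly $v_n^-(0)$. On $|\omega|\ge\delta$, the remaining coefficient of $e^{-Lz}$ and its derivative are uniformly bounded, by (14). Integration by parts shows that this range contributes $O(1/L)$. The same is true of the term $[v_n^-(z)-v_n^-(0)]/(1-e^z)$ on $|\omega|\le\delta$.

In the $k$th term of the sum, replace $(v_n^+-v_n^-)/(1-e^z)$ by $-[v_n^+(0)-v_n^-(0)]/z$, replace $\Delta_n$ by $A_nz+D_nz^2$, and extend the integral to all real $\omega$. The bound (25) also holds for the quadratic, on the whole line of integration. The total error is therefore at most
$$C\sum_{k\ge1}\int_{-\infty}^\infty(1+kN|z|^2)\,e^{-\epsilon k(1+N\omega^2)}\,d\omega=O(N^{-1/2}).$$
The integrals that remain are inverse Laplace transforms:
$$\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{kN(A_nz+D_nz^2)-Lz}}{-z}\,d\omega=\Pr(X_k<L),$$
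where $X_k$ is normal with mean $kNA_n$ and variance $2kND_n$.

Since $L/(NA_n)\to\ell$, this probability tends to $1$ for $k<\ell$ and to $0$ for $k>\ell$. It is bounded by $\mathbb E\,e^{(L-X_k)/N}\le Ce^{-\epsilon k}$, so we may take the limit inside the sum. We obtain
$$u_{n,L}\to u_-+(u_+-u_-)\sum_{1\le k<\ell}(-1)^{k-1},$$
which is part (c).

## VII. Conclusions

We have found the asymptotic radius of convergence of the perturbation series of the 2-star model for all $p\le\frac12$. When $p\le1/(1+e^2)$, the radius tends to the coupling at which the phase transition occurs. This includes sparse graphs, with $p$ tending to zero at any rate, for which the ratio of the two tends to one.

Beyond the critical point on the symmetric line, the sum of the series depends on how the order $L$ compares with $n^2$. For $1\ll L\ll n^2$ it gives the sparse phase, in keeping with what Park and Newman saw at third order. At orders proportional to $n^2$ it gives each phase in turn, and at fixed large $n$ it finally converges to their average.

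Two cases are not covered by our results. One is the expansion about $p>\frac12$, since the geometric arguments of Sec. IV use $b\ge0$. The other is convergence at finite $n$ exactly at $J_0=1$. It would also be interesting to find the radius for Strauss's triangle model, whose expansion was studied in [2] and for which the Gaussian representation used here is not available.
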